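# A short convergence proof for the half thresholding projection algorithm for LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorem of Shang, Zhang, Peng and Zhou for their half thresholding projection (HTP) algorithm for linear complementarity problems (LCPs). Two polynomial factorizations justify the thresholding step. One scalar identity then identifies the limit of the iterates, without series, subsequences or a fixed point reformulation of the LCP. The same identity settles a question left open by those authors. Under the algorithm's input requirements, which include $q\ngeq0$ and a positive floor for the regularization parameter, and with the stop rule switched off, the iterates and the step sizes always tend to zero. Thus asymptotic regularity needs no assumption on the step sizes, and the assumption made in the last part of their theorem is never satisfied.

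**Keywords** Linear complementarity problems · Sparse solutions · Half thresholding · Step size · Convergence

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $F(x)=Mx+q$. The linear complementarity problem LCP$(q,M)$ asks for a vector $x$ with

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0.$$

In particular, $x=0$ is a solution exactly when $q\ge0$. We write $\|\cdot\|$ for the Euclidean norm and $[\cdot]_+$ for the componentwise positive part.

Solutions with few nonzero entries are of interest in bimatrix games and portfolio selection [1,9]. To compute them, Shang, Zhang, Peng and Zhou [4] introduced the HTP algorithm. It alternates the half thresholding operator of Xu et al. [7] with a projection step so as to decrease

$$f_\lambda(x,z)=\|x-z\|^2+\lambda\sum_{i=1}^n|x_i|^{1/2}.$$

Related methods appear in [5,9], and HTP serves as a benchmark in [10].

The main result of [4] is its Theorem 4.3, restated in full as Theorem 3.2 below. The only earlier proof we know is the original one. It imports the minimizing property of half thresholding from [3,7], and justifies the line search with a monotonicity lemma for projections from [6]. It then sums a descent inequality, extracts convergent subsequences of the iterates and of the step sizes, and passes to the limit in a fixed point characterization of the LCP.

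Of these ingredients we keep the descent inequality, and we verify the minimizing property directly. The simplification of the limit argument comes from the identity

$$4\sqrt{x_i}\,(z_i-x_i)=\lambda,\tag{1.1}$$

which holds whenever thresholding maps $z_i\ge0$ to a positive value $x_i$. Under the step size assumption of the theorem, the left side tends to zero along the iteration, while the algorithm keeps the right side away from zero. So the thresholded iterates are eventually zero, and there is only one possible accumulation point to examine.

Identity (1.1) is the known first-order condition for half thresholding; see [8, Proposition 1], where it is attributed to [7]. Using such conditions to force entries to vanish is in the spirit of Chen, Xu and Ye [2]. To our knowledge, the consequence for HTP has not been noticed. It also answers the question in [4, Remark 4.2] of when the step sizes stay bounded away from zero: this happens in no infinite run of the algorithm as stated.

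Section 2 treats the thresholding subproblem. Section 3 states the algorithm, proves the convergence theorem, and then determines what happens without the step size assumption. Section 4 concludes. None of our proofs relies on a cited result.

## 2 Solution of the thresholding subproblem

For $\lambda>0$ and $t\ge0$, the half thresholding function used in [4] is

$$h_\lambda(t)=\begin{cases}\frac23t\left(1+\cos\left(\frac{2\pi}3-\frac23\phi\right)\right),& t>\frac{\sqrt[3]{54}}4\lambda^{2/3},\\[2pt] 0,&\text{otherwise},\end{cases}$$

where $\phi=\arccos\left(\frac\lambda8\left(\frac t3\right)^{-3/2}\right)$. For $z\in\mathbb R^n_+$, put $H_\lambda(z)=(h_\lambda(z_1),\dots,h_\lambda(z_n))^T\in\mathbb R^n_+$.

The facts in the next lemma go back to [7], as do the square root substitution and the trigonometric solution of the cubic. We check minimality by factoring, which avoids any comparison of critical points.

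**Lemma 2.1** *Let $\lambda>0$, $z\in\mathbb R^n_+$ and $x=H_\lambda(z)$. Then*

(a) *$4\sqrt{x_i}\,(z_i-x_i)=\lambda$ whenever $x_i>0$;*

(b) *$f_\lambda(x,z)\le f_\lambda(y,z)$ for all $y\in\mathbb R^n_+$.*

*Proof* Fix $i$ and put $t=z_i$, $u=\sqrt{x_i}$ and $g(v)=(v^2-t)^2+\lambda v$. Since $f_\lambda$ is a sum over components, (b) follows if $g(v)\ge g(u)$ for all $v\ge0$. Write $\lambda=2c^3$, so that the threshold equals $\frac32c^2$.

If $t\le\frac32c^2$, then $u=0$ and

$$g(v)-g(0)\ge v^4-3c^2v^2+2c^3v=v(v-c)^2(v+2c)\ge0.$$

If $t>\frac32c^2$, then $0<\cos\phi<1/\sqrt2$, so $\theta=(\pi-\phi)/3$ lies in $(0,\pi/4)$. From $u^2=\frac23t(1+\cos2\theta)$ we get $3u^2>2t$ and $u=2\sqrt{t/3}\,\cos\theta$. The triple angle formula gives

$$4u(t-u^2)=8(t/3)^{3/2}(3\cos\theta-4\cos^3\theta)=8(t/3)^{3/2}\cos\phi=\lambda,$$

which is (a). Substituting this expression for $\lambda$ into $g$ yields

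$$g(v)-g(u)=(v-u)^2\,(v^2+2uv+3u^2-2t)\ge0.\qquad\square$$

## 3 Algorithm and convergence

The following is the algorithm of [4], with the abbreviations

$$D_k=\|x^{k+1}-x^k\|^2+\|x^k-z^k\|^2,\qquad p_k(a)=[x^{k+1}-aF(x^{k+1})]_+.$$

> **HTP Algorithm**
>
> **Input:** $M$ and $q$, with $q\ngeq0$.
>
> **Step 0.** Choose $x^0,z^0\in\mathbb R^n_+$ with $z^0\ne0$ and $z^0\ne x^0$. Choose $\lambda_0>\underline\lambda>0$, $\beta>0$, $\gamma,\tau\in(0,1)$ and an integer $K>0$. Start with $k=0$.
>
> **Step 1.** Put $x^{k+1}=H_{\lambda_k}(z^k)$ and $z^{k+1}=p_k(\alpha_{k+1})$, where $\alpha_{k+1}$ is the first number $a$ in the list $\beta,\beta\gamma,\beta\gamma^2,\dots$ such that
> $$\|x^{k+1}-p_k(a)\|^2+aD_k<\|x^{k+1}-z^k\|^2\quad\text{and}\quad p_k(a)\ne0.\tag{3.1}$$
>
> **Step 2.** Put $\lambda_{k+1}=\max\{\underline\lambda,\tau\lambda_k\}$ if $K$ divides $k$, and $\lambda_{k+1}=\lambda_k$ otherwise. Increase $k$ by one and go to Step 1.

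In computations the algorithm stops once $\|x^{k+1}-z^{k+1}\|\le\epsilon$ or an iteration limit is exceeded. The convergence theorem concerns the infinite sequence obtained without this stop rule. Note that $\underline\lambda\le\lambda_{k+1}\le\lambda_k$ and that all iterates are nonnegative. For completeness, we first check that the infinite sequence exists.

**Lemma 3.1** *The search in Step 1 terminates for every $k$.*

*Proof* We have $z^k\ne0$, by Step 0 or by the preceding search, and $p_k(a)\to x^{k+1}$ as $a\downarrow0$. If $x^{k+1}=0$, then $x^{k+1}\ne z^k$ and $p_k(a)=a[-q]_+\ne0$. If $x^{k+1}\ne0$, then $x^{k+1}\ne z^k$ by Lemma 2.1(a), and $p_k(a)\ne0$ for small $a$. In both cases the right side of the inequality in (3.1) is positive and its left side tends to zero. Hence (3.1) holds for all small $a>0$. $\square$

We can now prove the main theorem.

**Theorem 3.2** ([4, Theorem 4.3]) *Every infinite sequence $\{(x^k,z^k)\}$ produced by the HTP algorithm has the following properties.*

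(i) *The values $V_k=f_{\lambda_k}(x^k,z^k)$ decrease strictly to a finite limit $C^*$.*

(ii) *The sequences $\{x^k\}$ and $\{z^k\}$ are bounded.*

(iii) *If $\inf_k\alpha_k=\alpha>0$, then $\|x^{k+1}-x^k\|\to0$, $\|z^{k+1}-z^k\|\to0$, and every accumulation point of $\{x^k\}$ solves* LCP$(q,M)$.

*Proof* (i) Apply (3.1) with $\lambda_{k+1}\le\lambda_k$, and then Lemma 2.1(b) with $y=x^k$. This gives the descent inequality of [4],

$$V_{k+1}+\alpha_{k+1}D_k<f_{\lambda_k}(x^{k+1},z^k)\le V_k.\tag{3.2}$$

Since $D_k\ge0$ and $V_k\ge0$, (i) follows.

(ii) Both $\underline\lambda\sqrt{x^k_i}$ and $\|x^k-z^k\|^2$ are at most $V_k\le V_0$.

(iii) By (3.2), $\alpha D_k\le V_k-V_{k+1}\to0$. Hence $z^k-x^k\to0$ and $z^k-x^{k+1}\to0$. By (ii), for all large $k$ and every $i$,

$$4\sqrt{x^{k+1}_i}\,(z^k_i-x^{k+1}_i)<\underline\lambda\le\lambda_k,$$

so Lemma 2.1(a) forces $x^{k+1}=0$. Thus $x^k$ and $z^k$ both converge to $0$, which gives the two limits. Finally, $z^k=\alpha_k[-q]_+\ge\alpha[-q]_+$ for large $k$, so $[-q]_+=0$. That is, $q\ge0$, and the only accumulation point $0$ solves LCP$(q,M)$. $\square$

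This completes the proof of the theorem of [4]. Its last line shows more: the assumption in (iii) implies $q\ge0$, which the input of the algorithm excludes. So (iii) is true but applies to no run. The next result, which is not needed for Theorem 3.2, describes what does happen.

**Theorem 3.3** *For every infinite sequence produced by the HTP algorithm (so $q\ngeq0$ and $\underline\lambda>0$), we have $x^k=0$ for all large $k$, and*

$$z^k\to0,\qquad\alpha_k\to0,\qquad C^*=0.$$

*In particular, the two limits in Theorem 3.2(iii) hold with no assumption on the step sizes, but the limit of $\{x^k\}$ does not solve* LCP$(q,M)$.

*Proof* Put $r_k=\|x^k-z^k\|$. By Theorem 3.2(ii), there is $L>0$ with $\|F(x^k)\|\le L$ and $\sqrt{x_i^k}\le L$ for all $i$ and $k$. Since $x^{k+1}\ge0$ and $[\cdot]_+$ is nonexpansive, $r_{k+1}\le L\alpha_{k+1}$. By (3.1), $r_{k+1}^2\le\|x^{k+1}-z^k\|^2\le2D_k$. Multiplying these bounds and using (3.2), we obtain

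$$r_{k+1}^3\le2L\alpha_{k+1}D_k\le2L(V_k-V_{k+1})\to0.$$

Let $\delta=\underline\lambda/(8L)$, and take $k$ so large that $r_k\le\delta$. If $x_i^{k+1}>0$, then Lemma 2.1(a) gives $x_i^{k+1}\le z_i^k-2\delta\le x_i^k-\delta$. Therefore

$$0\le x_i^{k+1}\le[x_i^k-\delta]_+\quad\text{for all } i \text{ and all large }k,$$

and so $x^k=0$ from some index on. From then on $z^k=\alpha_k[-q]_+$, $\|z^k\|=r_k$ and $V_k=r_k^2$. The remaining claims follow from $r_k\to0$ and $[-q]_+\ne0$. $\square$

**Remark 3.1** We have not used the standing assumption of [4] that the LCP is solvable. Since $r_k\to0$ even when no solution exists, the test $r_k\le\epsilon$ does not by itself certify an approximate solution.

**Remark 3.2** Theorem 3.3 is asymptotic, so it does not rule out accurate iterates in short runs such as those of [4], which are limited to 200 iterations. For example, when $\lambda_k=10^{-5}$, thresholding reduces a component of size about one by only about $2.5\times10^{-6}$. The drift to the origin can therefore be very slow.

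## 4 Conclusions

The convergence theorem for the HTP algorithm follows from one descent inequality and the scalar identity (1.1), and both can be checked directly from the definition of the algorithm. The same two facts show that every infinite run tends to the origin with vanishing step sizes. Convergence to a solution of an LCP with $q\ngeq0$ would therefore require a change in the algorithm. Our arguments use the line search (3.1) and the floor $\underline\lambda>0$, and we make no claim about variants that alter either one.
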